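# Sharp rates for multistage approximation of time-dependent Wiener diffusion models at a fixed diffusion rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models of decision making often let the drift rate or the thresholds change gradually during a trial. Their predictions can be computed by substituting a multistage model, whose parameters are constant on each of $n$ intervals of time. This raises the question of how accurate the best such substitute can be.

We find the exact order of the best error in the joint distribution of choice and decision time. We assume a smooth target model on a finite time interval, a constant diffusion rate, and deterministic starting points. The stage times, drift rates and thresholds are unrestricted. If the target's thresholds move, the best error has order $n^{-3/2}$ for distribution functions and $n^{-1/2}$ in total variation, and the densities cannot converge uniformly. If only its drift changes, the three orders are $n^{-5/2}$, $n^{-3/2}$ and $n^{-3/2}$. The latter orders are also optimal for piecewise linear approximation of curved boundaries, where the classical bound for distribution functions is $O(n^{-2})$. If every stage may also have its own diffusion rate, the uniform density error for moving thresholds is still at least of order $1/n$, and an example attains this order.

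## 1. Introduction

Two-alternative decisions are commonly modeled by the first passage of a Wiener process through one of two thresholds (Ratcliff, 1978). Accounts of attention and time pressure lead to drift rates and thresholds that vary within a trial (White et al., 2011; Drugowitsch et al., 2012). The first passage time (FPT) distribution then rarely has a closed form.

Extending Ratcliff (1980), Srivastava et al. (2017) derived FPT formulas for models with any number of stages of constant parameters. They used these formulas to approximate a gradually changing drift, collapsing thresholds, and the Ornstein–Uhlenbeck (O-U) process. They checked the first two approximations numerically and gave no rate of convergence.

An error estimate for one discretization would not show what the method can achieve. Stage times can be clustered, thresholds can overshoot, and a large drift in one stage might cancel the error made in another. In this article we prove lower bounds that allow for all of these choices, and we give explicit models that attain them. For a smooth target on a finite interval, with a constant diffusion rate and deterministic starting points, the best errors have the following orders.

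| Target | Approximation with $n$ stages | Distribution functions | Total variation | Densities, uniformly |
|---|---|---|---|---|
| Moving thresholds | multistage | $n^{-3/2}$ | $n^{-1/2}$ | $1$ |
| Fixed thresholds, changing drift | multistage | $n^{-5/2}$ | $n^{-3/2}$ | $n^{-3/2}$ |
| Curved boundaries | piecewise linear | $n^{-5/2}$ | $n^{-3/2}$ | $n^{-3/2}$ |

Each row holds for every target of the stated kind, so extra smoothness does not help.

We set up notation in §2 and a comparison principle in §3. In §4 we show that an accurate approximation must reproduce the slope and curvature of the target's boundaries within a single stage. The main theorem is in §5. We treat variable diffusion rates in §6, give examples in §7, and compare with earlier work in §8. Two longer derivations are in the appendices.

## 2. Notation and terminology

### 2.1. The target model

Fix a horizon $T<\infty$. The *target* is the process

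$$dx(t)=\mu(t)\,dt+dW(t),\qquad x(0)=x_0,$$

absorbed at $\pm\zeta(t)$. Here $\mu,\zeta\in C^\infty[0,T]$, $\zeta>0$ and $|x_0|<\zeta(0)$. Equivalently, the standard Wiener process $W$ is absorbed at the *boundaries*

$$a=-\zeta-x_0-M,\qquad b=\zeta-x_0-M,\qquad M(t)=\int_0^t\mu(u)\,du. \tag{1}$$

Every smooth pair $a<b$ with $a(0)<0<b(0)$ arises in this way.

Let $\tau$ be the FPT. Let $F^-(t)$ and $F^+(t)$ be the probabilities of a lower and an upper response by time $t$, with densities $f^\pm$. Write $p(t,x)\,dx=\mathbb P[W(t)\in dx,\ \tau>t]$.

We use classical facts about the heat operator $\mathcal L=\partial_t-\frac12\partial_x^2$ (Ladyzhenskaya et al., 1968). The density $p$ solves $\mathcal Lp=0$ between the boundaries and is positive there for $t>0$. It is smooth up to the boundaries and vanishes on them, and

$$f^-(t)=\tfrac12p_x(t,a(t)),\qquad f^+(t)=-\tfrac12p_x(t,b(t)). \tag{2}$$

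By Hopf's lemma, $f^\pm>0$ on $(0,T]$.

### 2.2. Multistage models and measures of error

We consider three classes of approximations. Each member has at most $n$ stages on $[0,T]$, arbitrary stage times $t_i$, and right-continuous parameters.

- $\mathcal M_n$ consists of the multistage models with unit diffusion rate. The drift rates $\mu_i$, the thresholds $\pm\zeta_i$ with $\zeta_i>0$, and the deterministic starting point in $(-\zeta_1,\zeta_1)$ are arbitrary. Any constant diffusion rate reduces to this case by rescaling.
- $\mathcal P_n$ consists of the boundary pairs $\hat a,\hat b$ for $W$ that are affine on each stage, with $\hat a(0)<0<\hat b(0)$ and $\inf(\hat b-\hat a)>0$. Jumps are allowed.
- $\mathcal M_n^\sigma$ is defined like $\mathcal M_n$, but each stage has its own diffusion rate $\sigma_i>0$.

By (1), $\mathcal M_n\subset\mathcal P_n$, and members of $\mathcal M_n$ satisfy $\hat a'=\hat b'$ on each stage.

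Hats mark quantities belonging to an approximation. For members of $\mathcal P_n$, the heat equation, boundary smoothness and (2) hold inside each stage. A jump of a boundary may produce an atom in $\hat F^\pm$.

Put $\Delta^\pm=\hat F^\pm-F^\pm$, and let $|d\Delta|=|d\Delta^-|+|d\Delta^+|$ be the sum of their variation measures. The three errors are

$$d_K=\max_\pm\sup_{t\le T}|\Delta^\pm(t)|,\qquad d_{TV}=|d\Delta|([0,T]),\qquad d_\infty=\max_\pm\|\hat f^\pm-f^\pm\|_{L^\infty[0,T]},$$

with $d_\infty=\infty$ if there is an atom. Thus $d_K\le d_{TV}\le 2Td_\infty$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the target and on quantities declared fixed. They never depend on $n$ or on the approximation.

## 3. A comparison principle for first passage distributions

For the target, and likewise for any member of $\mathcal P_n$, define

$$G(t,x)=\mathbb P[W(t)\le x,\ \tau>t],\qquad U(t,x)=F^-(t)+G(t,x).$$

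Then $F^-\le U\le 1-F^+$. Equality holds on the left for $x\le a(t)$ and on the right for $x\ge b(t)$.

Inside a stage, $U$ is $C^1$ and $U_{xx}$ is locally bounded. Integrating the heat equation and using (2) gives, almost everywhere,

$$\mathcal LU=f^-(t)\,\mathbf 1(x<a(t))-f^+(t)\,\mathbf 1(x>b(t)). \tag{3}$$

At a stage time, the mass outside the new boundaries is absorbed. Since $U$ is nondecreasing in $x$,

$$U(t_i,x)=\operatorname{median}\{F^-(t_i),\ U(t_i-,x),\ 1-F^+(t_i)\}. \tag{4}$$

Call a function $V$ a *subsolution* on a set if $\mathcal LV\le0$ almost everywhere on the set and $V(t,x)\le V(t-,x)$ at each of its points. Reverse both inequalities for a *supersolution*. By (3) and (4),

$$U\text{ is a subsolution on }\{U>F^-\}\text{ and a supersolution on }\{U<1-F^+\}. \tag{5}$$

This is a two-boundary form of the obstacle problem used for the inverse FPT problem by Avellaneda and Zhu (2001), Cheng et al. (2006), and Ekström and Janson (2016).

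**Lemma 1.** *Let $V$ be a linear combination of spatial translates of $U$ and $\hat U$ and of smooth functions. Suppose that $V\le0$ on the parabolic boundary of a rectangle, that is, its initial edge and two sides. If $V$ is a subsolution on the part of the rectangle where $V>0$, then $V\le0$ in the rectangle.*

*Proof.* Inside a stage,

$$\frac d{dt}\int V_+^2\,dx\le\int V_+V_{xx}\,dx=-\int(\partial_xV_+)^2\,dx\le0.$$

The integral $\int V_+^2\,dx$ starts at zero, is right-continuous, and cannot jump upward at a stage time. ∎

**Lemma 2.** *For every member of $\mathcal P_n$, we have $|\hat U-U|\le d_K$, and hence $|\hat G-G|\le2d_K$.*

*Proof.* Let $V=\hat U-U-d_K$. Then $V\le0$ at $t=0$ and for large $|x|$. Where $V>0$, we have $\hat U>\hat F^-$ and $U<1-F^+$, so $V$ is a subsolution there by (5). Lemma 1 gives $V\le0$. Now exchange the two models. ∎

For one boundary, the corresponding inequality follows from the optimal stopping representation of Ekström and Janson (2016). Since $G$ grows quadratically away from the boundary, Lemma 2 resolves positions only to within $\sqrt{d_K}$. The sharp rates require a finer analysis.

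## 4. Analysis of one stage

We work at the lower boundary. The upper boundary is treated by reflection.

### 4.1. Local coordinates

Fix a compact interval $J\subset(0,T]$. Let $m>0$ be a lower bound for $f^-$ on $J'=[\frac12\min J,\,T]$, and write $y=x-a(t)$. By (2), we can fix $r_0\in(0,1]$ such that, for $t\in J'$ and $y\le3r_0$,

$$G_x=2f^-(t)\,y_++O(y_+^2),\qquad G\ge\tfrac m2y_+^2,\qquad y_+G_x\ge G. \tag{6}$$

We also require $r_0^2\le\frac12\min J$, $r_0\sup|a'|\le\frac12$ and $3r_0<\min(b-a)$.

In this region, $1-F^+-U$ is bounded below by a positive constant. Throughout §4 we assume that $d_K$ is less than half that constant. By Lemma 2, $\hat U<1-\hat F^+$ in the region. Hence both $U$ and $\hat U$ are supersolutions there, and the region lies below $\hat b$.

Let $t_*\in J$; all estimates will be uniform in $t_*$. For $0<r\le r_0$ and $|c|\le r_0$, put

$$G^c(t,x)=G(t,x-c),\qquad U^c=F^-+G^c,\qquad x_c=a(t_*)+c,$$

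$$Q(r,c)=[t_*-r^2,t_*]\times[x_c-r,x_c+r],\qquad \omega(r)=\sup_{t_*-r^2\le t\le t_*}|\Delta^-(t)-\Delta^-(t_*)|.$$

For $\lambda>0$, we call $(r,c)$ *$\lambda$-close* if $|\hat G-G^c|\le\lambda r^2$ on $Q(r,c)$.

### 4.2. Slope and curvature within a stage

**Lemma 3.** *Suppose that $(r,c)$ is $\lambda$-close, that $\omega(r)\le\lambda r^2$, and that $[t_*-r^2,t_*]$ contains no stage time. If $\lambda$ and $r$ are smaller than a fixed constant, then*

$$r\,|\hat a'(t_*)-a'(t_*)|+r^3|a''(t_*)|\lesssim\lambda+r^5.$$

No bound on the position or slope of $\hat a$ is assumed.

*Proof.* Fix a smooth even function $\chi\ge0$ supported in $[-\frac12,\frac12]$, with $\chi(0)>0$, and let $H(z)=\int_0^z\chi$. Put

$$s=\frac{t_*-t}{r^2},\qquad Z=\frac{\hat a(t)-a(t)-c}{r}.$$

For $\psi\in C^1[0,1]$ vanishing at both ends, let $\varphi=\psi(s)\,\chi\big((x-c-a(t))/r\big)$. This function is supported in $Q(r,c)$, where (3) gives

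$$\mathcal L\hat G=-\hat f^-\mathbf 1(x>\hat a),\qquad \mathcal LG^c=-f^-\mathbf 1(x>a+c).$$

Multiplying the difference by $\varphi$ and integrating by parts, we obtain

$$-\iint(\hat G-G^c)\big(\varphi_t+\tfrac12\varphi_{xx}\big)\,dx\,dt=r^3\int_0^1\psi f^-H(Z)\,ds-r\int\psi\,\big[H(\infty)-H(Z)\big]\,d\Delta^-. \tag{7}$$

Suppose that $\|\psi\|_{C^1}\lesssim1$. Then the left side is $O(\lambda r^3)$.

The total variation of $H(Z)$ is $O(1)$. Indeed, $Z$ is monotone if $|\hat a'|\ge\sup|a'|$, and otherwise $Z$ has variation $O(r)$. Integrating by parts against $\Delta^--\Delta^-(t_*)$ therefore bounds the last term of (7) by $O(r\,\omega(r))$. Hence

$$\Big|\int_0^1\psi f^-H(Z)\,ds\Big|\lesssim\lambda.$$

By Taylor's formula, $Z=P(s)+O(r^5)$, where

$$P(s)=Z|_{s=0}-r\big(\hat a'(t_*)-a'(t_*)\big)s-\tfrac12r^3a''(t_*)s^2.$$

Let $N$ be the largest absolute value of a coefficient of $P$. We may assume $N>0$. Put $P_1=P/N$ and choose $\psi=s(1-s)P_1$. Since $H$ is Lipschitz and $zH(z)\gtrsim\min(z^2,|z|)$,

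$$\lambda+r^5\gtrsim\int_0^1\psi f^-H(P)\,ds\gtrsim\min(N,1)\int_0^1s(1-s)P_1^2\,ds\gtrsim\min(N,1).$$

The last step uses the equivalence of norms on quadratic polynomials. For small $\lambda$ and $r$, it follows that $N\lesssim\lambda+r^5$. ∎

### 4.3. Passing to smaller scales

For total variation we need closeness at the scale of one stage without any increase in $\lambda$. We obtain it by adjusting the shift $c$ as the scale decreases.

**Lemma 4.** *There are fixed constants $\theta\in(0,\frac1{16}]$, $\lambda_1>0$ and $r_1\in(0,r_0]$ with the following property. Suppose that $(r,c)$ is $\lambda$-close, with*

$$\lambda\le\lambda_1,\qquad r\le r_1,\qquad |c|\le r_0/2,\qquad \omega(r)\le\theta^3\lambda r^2.$$

*Then $(\theta r,c')$ is $\lambda$-close for some $c'$ with $|c'-c|\lesssim\lambda r$.*

Here $Q(r,c)$ may contain any number of stage times. The proof is in Appendix A.

## 5. Analysis of the multistage model

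**Theorem 1.** *For every target as in §2.1, the following hold for $n\ge1$.*

*(i) If $\zeta$ is not constant, then*

$$\inf_{\mathcal M_n}d_K\asymp n^{-3/2},\qquad\inf_{\mathcal M_n}d_{TV}\asymp n^{-1/2},\qquad\inf_{\mathcal M_n}d_\infty\asymp1.$$

*(ii) If $\zeta$ is constant and $\mu$ is not, then*

$$\inf_{\mathcal M_n}d_K\asymp n^{-5/2},\qquad\inf_{\mathcal M_n}d_{TV}\asymp\inf_{\mathcal M_n}d_\infty\asymp n^{-3/2}.$$

*(iii) If $a$ and $b$ are not both affine, then the three infima over $\mathcal P_n$ have the orders in (ii).*

We prove the lower bound on $d_\infty$ in (i) in §6, and everything else in this section.

### 5.1. Lower bounds

Let $k=1$ in case (i), and $k=2$ in cases (ii) and (iii). Choose an interval $J$ of positive length on which $|b'-a'|$ is bounded away from zero if $k=1$, and on which $|a''|+|b''|$ is bounded away from zero if $k=2$.

The classes increase with $n$, so we may assume that $n$ is large. Let $\varepsilon>0$ be any upper bound for the error under consideration. We may assume that $\varepsilon$ is smaller than any given fixed constant.

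Put $h=|J|/(4n)$. Call $t_*\in J$ *clear* if $[t_*-h,t_*]$ contains no stage time. The clear points have measure at least $\frac34|J|$.

Suppose that Lemma 3 applies at both boundaries at a clear point, with $r\asymp\sqrt h$. Then, at that point,

$$h^{1/2}\big(|\hat a'-a'|+|\hat b'-b'|\big)+h^{3/2}\big(|a''|+|b''|\big)\lesssim\lambda+h^{5/2}.$$

The left side is $\gtrsim h^{k-1/2}$. For $k=1$ this uses $\hat a'=\hat b'$. Consequently,

$$\lambda\gtrsim h^{k-1/2}. \tag{8}$$

*Distribution functions.* Let $d_K\le\varepsilon$. Take any clear point, with $r=\sqrt h$, $c=0$ and $\lambda=2\varepsilon/h$. By Lemma 2, $(r,0)$ is $\lambda$-close, and $\omega(r)\le2\varepsilon=\lambda r^2$. If $\lambda$ is too large for Lemma 3, then (8) holds trivially. In either case, $\varepsilon\gtrsim h^{k+1/2}$.

*Total variation.* Let $d_{TV}\le\varepsilon$ and $K=12/|J|$. By the Hardy–Littlewood maximal inequality, the points $t$ for which

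$$|d\Delta|([t-u,t])>K\varepsilon u\quad\text{for some }u>0$$

have measure at most $3/K=|J|/4$. Choose a clear point $t_*$ outside this set. At both boundaries we then have $\omega(r)\le K\varepsilon r^2$ for all $r\le r_0$.

Put $\lambda=\varepsilon\max(2/r_1^2,\,K/\theta^3)$. By Lemma 2, $(r_1,0)$ is $\lambda$-close. Repeated use of Lemma 4 gives $\lambda$-close pairs $(\theta^jr_1,c_j)$ for all $j\ge0$. The iteration can continue because

$$|c_j|\lesssim\lambda r_1\sum_{i\ge0}\theta^i,$$

so that $|c_j|\le r_0/2$ for small $\varepsilon$.

Stop when $\theta\sqrt h<\theta^jr_1\le\sqrt h$, and do the same at the upper boundary. Lemma 3 now applies, and (8) gives $\varepsilon\gtrsim h^{k-1/2}$.

*Densities.* In cases (ii) and (iii), use $d_\infty\ge d_{TV}/(2T)$.

In case (i), these bounds on $d_K$ and $d_{TV}$ hold for every member of $\mathcal P_n$ whose boundaries are parallel within each stage.

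### 5.2. Models that attain the bounds

Now take equally spaced stage times $t_i=ih$, with $h=T/n$. Write $\delta^-=\hat a-a$ and $\delta^+=\hat b-b$.

**Lemma 5.** *Fix $k\in\{1,2\}$ and $A>0$. Suppose that a member of $\mathcal P_n$ with these stage times satisfies $|\delta^\pm|\le Ah^k$, and $|(\delta^\pm)'|\le Ah^{k-1}$ inside each stage. Then, for large $n$:*

*(a) $d_{TV}\lesssim h^{k-1/2}$.*

*(b) If $\hat a$ and $\hat b$ are continuous, then $d_\infty\lesssim h^{k-1/2}$.*

*(c) If $\big|\int_0^t\delta^\pm\big|\le Ah^{k+1}$ for all $t\le T$, then $d_K\lesssim h^{k+1/2}$.*

The proof is in Appendix B.

For Theorem 1(i), keep $x_0$ and give each stage the values of $\mu$ and $\zeta$ at its midpoint. The integrated drift then has error $O(h^2)$. The integral of $\zeta_i-\zeta$ is $O(h^3)$ over a whole stage and $O(h^2)$ over part of one. So (a) and (c) apply with $k=1$. The bound $\inf d_\infty\lesssim1$ follows by taking any single-stage model.

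For Theorem 1(ii) and (iii), let $u$ stand for $a$ or $b$. Define $\hat u$ by linear interpolation of the values

$$\hat u(0)=u(0),\qquad\hat u(t_i)=u(t_i)-\frac{h^2}{12}u''(t_i),\quad 1\le i\le n. \tag{9}$$

Then $\hat u-u=O(h^2)$ and $\hat u'-u'=O(h)$.

The trapezoidal rule overestimates the integral of $u$ over a stage by $h^3u''(t_i)/12+O(h^4)$. Hence the integral of $\hat u-u$ is $O(h^3)$ over the first stage or over part of any stage, and $O(h^4)$ over each later whole stage. All three parts of Lemma 5 apply with $k=2$.

If $\zeta$ is constant, then $a''=b''$ and $\hat b-\hat a=2\zeta$. In that case (9) defines a member of $\mathcal M_n$. This proves the upper bounds.

## 6. Time-varying diffusion rates

Srivastava et al. (2017) also allow the diffusion rate to change between stages. This can improve the approximation, as §7.3 shows, but a lower bound remains.

**Theorem 2.** *For every target as in §2.1 with nonconstant $\zeta$,*

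$$\inf_{\mathcal M_n^\sigma}d_\infty\gtrsim 1/n.$$

*Proof of Theorem 2 and of the last lower bound in Theorem 1(i).* If either claim fails, there is a sequence of models with $n_j$ stages and errors $d_\infty=\varepsilon_j\to0$, such that either $n_j\varepsilon_j\to0$ or each model has a constant diffusion rate. Rescale the evidence so that the last stage has diffusion rate $1$.

*Step 1: the parameters stabilize away from time zero.* Fix $t'\in(0,T)$. For large $j$, both densities $\hat f^\pm$ are bounded below on $[t',T]$ by a positive constant depending on $t'$.

An inward jump of the thresholds creates an atom, because the surviving density is positive between them. An outward jump at $t_i$ gives $\hat f^\pm(t_i+)=0$. Neither is possible in $[t',T)$. So the thresholds have a constant value $\pm z_j$ there.

Let $\rho(t,x)$ be the surviving density of the evidence, so that $\hat f^-=\frac12\hat\sigma^2\rho_x(t,-z_j)$. The derivative $\rho_x(t,-z_j)$ is continuous across these stage times. To see this, remove the new stage's drift by an exponential factor. The odd periodic extension of the resulting initial density is $C^1$, so its heat flow converges to it in $C^1$. Therefore

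$$\frac{\sigma_{i+1}^2}{\sigma_i^2}=\frac{\hat f^-(t_i+)}{\hat f^-(t_i-)}=1+O(\varepsilon_j).$$

In both cases, $\hat\sigma\to1$ uniformly on $[t',T]$.

*Step 2: no variance accumulates at time zero.* Let $Y(t)=\int_0^t\hat\sigma\,dW$ and $S_j(t)=\int_0^t\hat\sigma^2$. At any exit time in $[T/2,T]$, the two possible values of $Y$ differ by $2z_j$. Both exit densities are bounded below there, so

$$z_j\lesssim\mathbb E|Y(\hat\tau\wedge T)|\le S_j(T)^{1/2}.$$

Among intervals of a given length, the centered one has the largest probability under a centered Gaussian law. Hence, for fixed $t>0$ and large $j$,

$$\mathbb P[\hat\tau>t]\le\mathbb P\big[|Y(t)|<z_j\big].$$

The left side tends to $\mathbb P[\tau>t]$, which tends to $1$ as $t\downarrow0$. The two displays imply

$$\lim_{t\downarrow0}\ \limsup_{j}\ S_j(t)/S_j(T)=0.$$

By Step 1, $S_j(T)-S_j(t)\to T-t$ for each $t>0$. It follows first that $S_j(T)$ is bounded, and then that $S_j(t)\to t$. The convergence is uniform by monotonicity.

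*Step 3: the boundaries converge.* Run the $j$-th model on the clock $S_j$. It becomes a model with unit diffusion rate and piecewise affine boundaries. For any $T'<T$, its distribution functions converge to $F^\pm$ uniformly on $[0,T']$. Its densities converge uniformly on compact subsets of $(0,T']$.

Choose $t_*$ and $T'$ with $0<t_*<T'<T$ and $\zeta'(t_*)\ne0$. Fix a small $r$, and let $I=[t_*-r^2,t_*]$. For large $j$, the boundaries are continuous on $I$, so identity (7) remains valid even if $I$ contains stage times. Use it with $c=0$ and $\psi=s(1-s)$. Lemma 2 and the convergence of the densities give

$$\int_0^1s(1-s)f^-H(Z)\,ds\to0.$$

Lemma 2 and (6) also give $\hat a\le a+o(1)$ uniformly on $I$. Together these show that $\hat a\to a$ in measure on $I$. Similarly, $\hat b\to b$ in measure.

But $\hat b-\hat a=2z_j$ is constant on $I$, whereas $b-a=2\zeta$ is not. This is a contradiction. ∎

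## 7. Examples

### 7.1. Collapsing thresholds and gradually changing drift

The collapsing-threshold example of Srivastava et al. (2017, §7.4) discretizes $\zeta(t)=3-t/5$ on $[0,5]$ at unit diffusion rate. By Theorem 1, reaching error $\varepsilon$ takes on the order of $\varepsilon^{-2/3}$ stages for distribution functions and $\varepsilon^{-2}$ stages in total variation. For the linearly increasing drift in their §7.3, the corresponding orders are $\varepsilon^{-2/5}$ and $\varepsilon^{-2/3}$.

The total variation bound has a statistical meaning. For any given approximation, some event concerning choice and decision time has probabilities that differ by at least $d_{TV}/2$ under the two models. By Hoeffding's inequality, its frequency in $N$ independent trials distinguishes them with error probabilities at most $\exp(-Nd_{TV}^2/8)$. Thus a member of $\mathcal M_n$ can be indistinguishable from a target with moving thresholds over $N$ trials only if $n\gtrsim N$.

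### 7.2. The Ornstein–Uhlenbeck model

Consider an O-U process with constant parameters, leak $\nu\ne0$, diffusion rate $\sigma$ and thresholds $\pm\zeta$. Appendix D of Srivastava et al. (2017) transforms it into a Wiener process on a deterministic clock $u$. The transformed boundaries have the nonconstant separation

$$2\zeta\sqrt{1+2\nu u/\sigma^2},$$

and they are then replaced by step functions.

A change of clock preserves $d_K$ and $d_{TV}$. By §5.1, no choice of $n$ steps beats the orders $n^{-3/2}$ and $n^{-1/2}$ on a finite horizon. By Lemma 5, equal steps with midpoint values attain both.

### 7.3. A target that attains the bound of Theorem 2

Let $\mu=0$, $x_0=0$ and $\zeta(t)=\zeta_0-\beta t$, with $0<\beta<\zeta_0/T$. By symmetry, $F^+=F^-$; call this function $F_\beta$. With $\alpha_j=(2j+1)\zeta_0$, its density is

$$F_\beta'(t)=\frac{e^{\beta\zeta_0/2-\beta^2t/2}}{\sqrt{2\pi t^3}}\sum_{j\ge0}(-1)^j\alpha_j\exp\Big[\Big(\frac\beta{2\zeta_0}-\frac1{2t}\Big)\alpha_j^2\Big]$$

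(Hall, 1997; see Liu et al., 2025, eq. 6). The formula also holds for $\beta=0$.

The function $s(t)=F_0^{-1}(F_\beta(t))$ is smooth and strictly increasing on $(0,T]$. We check that it is also smooth at $0$. The density above is $t^{-3/2}e^{-\zeta_0^2/(2t)}$ times a smooth function that is positive at $0$. Substituting $1/u=1/t+w$ in $\int_0^tF_\beta'(u)\,du$ gives

$$F_\beta(t)=t^{1/2}e^{-\zeta_0^2/(2t)}B_\beta(t),$$

where $B_\beta$ is smooth and $B_\beta(0)>0$. With $s=t/(1+tw)$, the equation $F_0(s)=F_\beta(t)$ becomes

$$(1+tw)^{-1/2}e^{-\zeta_0^2w/2}B_0\Big(\frac t{1+tw}\Big)=B_\beta(t).$$

At $t=0$ this has a solution $w$, at which the $w$-derivative of the left side is nonzero. The implicit function theorem shows that $s\in C^\infty[0,T]$.

Let $s_n$ interpolate $s$ linearly on $n$ equal stages. Take zero drift, starting point $0$, fixed thresholds $\pm\zeta_0$, and $\hat\sigma^2=s_n'$. Then $\hat F^\pm=F_0\circ s_n$. Since $F_0'$ and $F_0''$ are bounded,

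$$d_K\lesssim n^{-2},\qquad d_\infty\lesssim n^{-1}.$$

So the order in Theorem 2 is attained. The example also shows that Theorem 1(i) would be false without a fixed diffusion rate.

## 8. Discussion

Earlier work related to these results falls into three groups.

The first bounds the error of particular boundary approximations. Pötzelberger and Wang (2001) and Borovkov and Novikov (2005) obtained $O(n^{-2})$ for crossing probabilities with piecewise linear boundaries. Downes and Borovkov (2008) extended this to other diffusions. Liang and Borovkov (2024) identified the leading effect of linear interpolation with a boundary shift of $h^2u''/12$, and Liang (2026) developed higher-order expansions in the boundary. The correction in (9) removes that shift. We show that the remaining error is $O(n^{-5/2})$ uniformly in time, and that no piecewise linear choice has a smaller order. We know of no earlier lower bound that covers all choices of stage times and parameters.

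The second group concerns likelihood computation. Liu et al. (2025) extend the multistage method to continuous piecewise linear boundaries. They prove convergence of the hitting times and leave convergence of the densities open. For smooth boundaries and equal stages, Lemma 5(b) shows that ordinary interpolation gives uniform convergence of the densities at rate $n^{-3/2}$. For curved boundaries, Theorem 1(iii) shows that this rate is optimal at a fixed diffusion rate. At that diffusion rate, stepwise thresholds cannot give uniform convergence when the target's thresholds move.

The third group concerns recovery of a boundary from its FPT distribution (Cheng et al., 2006; Ekström and Janson, 2016; Fudenberg et al., 2020). We borrow the obstacle formulation from that literature. The quadratic barrier and the iteration over scales in Lemma 4 adapt methods from the regularity theory of obstacle problems (Caffarelli, 1998; Lindgren and Monneau, 2015).

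Our lower bounds concern the joint distribution of choice and time. They do not limit how well a few summaries, such as the error rate and the mean decision time, can be matched. We have not treated random starting points or determined the leading constants. For freely varying diffusion rates, the optimal orders in $d_K$ and $d_{TV}$ remain open, and we have shown that the order $1/n$ in $d_\infty$ is attained only for the targets of §7.3.

## Appendix A. Proof of Lemma 4

Write $\omega=\omega(r)$ and $\kappa=\Delta^-(t_*)$. The constants below do not depend on $\theta\le\frac1{16}$, which is chosen last. We take $\lambda$ and $r$ small throughout.

### A.1. Trapping the approximation between two translates

Put $\gamma=8\lambda/m\le\frac16$ and $\xi=6\gamma r\le r$. By (6), $G_x\ge G/(3r)$ when $y\le3r$. Since $e^{-2\gamma}\le1-\gamma$, we have on $Q(r,c)$

$$G^c\le(1-\gamma)G^{c-\xi},\qquad G^{c+\xi}\le(1-\gamma)G^c. \tag{A.1}$$

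We claim that

$$G^{c+\xi}-2\omega\le\hat G\le G^{c-\xi}+2\omega\quad\text{on }Q(r/2,c). \tag{A.2}$$

Fix $(t^\circ,x^\circ)\in Q(r/2,c)$, and define

$$Q^\circ=[t^\circ-\tfrac{r^2}4,t^\circ]\times[x^\circ-\tfrac r2,x^\circ+\tfrac r2],\qquad q=\tfrac m2\big[(x-x^\circ)^2+t^\circ-t\big].$$

Then $Q^\circ\subset Q(r,c)$. The function $F^-+q$ is a supersolution, since $\mathcal L(F^-+q)=f^--m\ge0$. On the parabolic boundary of $Q^\circ$, we have $\gamma q\ge\lambda r^2$. Consider

$$\begin{aligned}
V_1&=\hat U-\kappa-\omega-(1-\gamma)U^{c-\xi}-\gamma(F^-+q),\\
V_2&=U^{c+\xi}-\omega-(1-\gamma)(\hat U-\kappa)-\gamma(F^-+q).
\end{aligned}$$

Because $|\Delta^--\kappa|\le\omega$,

$$V_1\le\hat G-(1-\gamma)G^{c-\xi}-\gamma q,\qquad V_2\le G^{c+\xi}-(1-\gamma)\hat G-\gamma q.$$

By closeness and (A.1), both functions are nonpositive on the parabolic boundary of $Q^\circ$.

Where $V_1>0$, we have $\hat G>0$, so $\hat U$ is a subsolution there. Where $V_2>0$, we have $G^{c+\xi}>0$, so $U^{c+\xi}$ is a subsolution there. All the subtracted functions are supersolutions, by §4.1. Lemma 1 gives $V_1,V_2\le0$. Evaluating at $(t^\circ,x^\circ)$, where $q=0$, proves (A.2).

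### A.2. The difference is almost linear

Let

$$\ell=\big(\sup|a'|+2/\sqrt m\big)\big(\sqrt\lambda+r\big)r.$$

We may assume $\ell\le r/4$. Put $V=\hat U-U^c-\kappa$. It differs from $\hat G-G^c$ by at most $\omega$, so $|V|\le2\lambda r^2$ on $Q(r,c)$.

At points of $Q(r/2,c)$ with $x\le x_c+\ell$, (A.2) and (6) give

$$|V|\lesssim\omega+\xi(\ell+r^2+\xi)\lesssim\omega+\lambda r\ell. \tag{A.3}$$

Now consider the rectangle

$$R=[t_*-\tfrac{r^2}4,t_*]\times[x_c+\ell,\ x_c+\ell+\tfrac r4].$$

On $R$, (6) gives $G^c\ge2\lambda r^2$, and hence $\hat G>0$. By (5), $V$ has no jumps in $R$ and solves the heat equation there.

Let $V^\circ$ be the bounded solution of the heat equation in $R$ that vanishes on the side $x=x_c+\ell$ and agrees with $V$ on the rest of the parabolic boundary. By the maximum principle and (A.3),

$$|V^\circ|\le2\lambda r^2,\qquad|V-V^\circ|\lesssim\omega+\lambda r\ell.$$

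Write $z=x-x_c-\ell$, and extend $V^\circ$ as an odd function of $z$. For $|z|\le r/8$ and $t\ge t_*-r^2/64$, interior estimates for the heat equation give

$$|V_x^\circ|\lesssim\lambda r,\qquad|V^\circ_{xxx}|+|V^\circ_{xt}|\lesssim\lambda/r.$$

Moreover, $V^\circ=V^\circ_{xx}=0$ at $z=0$. Let $\alpha=V_x^\circ(t_*,x_c+\ell)$, so that $|\alpha|\lesssim\lambda r$. Taylor's formula gives $V^\circ=\alpha z+O(\theta^3\lambda r^2)$ on the part of $Q(2\theta r,c)$ where $z\ge0$. Together with (A.3), this yields

$$\big|\hat G-G^c-\alpha(x-x_c)_+\big|\lesssim\omega+\lambda r\ell+\theta^3\lambda r^2\quad\text{on }Q(2\theta r,c). \tag{A.4}$$

### A.3. Absorbing the linear term into the shift

Put $c'=c-\alpha/(2f^-(t_*))$, so that $|c'-c|\lesssim\lambda r$. For $\tilde c$ between $c$ and $c'$, (6) gives on $Q(2\theta r,c)$

$$G_x(t,x-\tilde c)=2f^-(t_*)(x-x_c)_++O(r^2+\lambda r).$$

Integrating in $\tilde c$, we find

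$$G^{c'}-G^c=\alpha(x-x_c)_++O(\lambda r\ell).$$

Combine this with (A.4) and $\omega\le\theta^3\lambda r^2$. For a fixed constant $C_1$,

$$|\hat G-G^{c'}|\le C_1\lambda r^2\big(\theta^3+\sqrt\lambda+r\big)\quad\text{on }Q(2\theta r,c).$$

Choose $\theta=\min\{\frac1{16},\frac1{3C_1}\}$. Then choose $\lambda_1$ and $r_1$ so small that the preceding smallness requirements hold, that $\sqrt{\lambda_1}\le\theta^3$ and $r_1\le\theta^3$, and that $|c'-c|\le\theta r$. The right side is then at most $\lambda(\theta r)^2$. Also $Q(\theta r,c')\subset Q(2\theta r,c)$ and $|c'|\le r_0$. ∎

## Appendix B. Proof of Lemma 5

Put $\eta=Ah^k$. For large $n$, we have $\eta\lesssim h$. Surviving densities are extended by zero outside their boundaries.

### B.1. Surviving densities

Let $p_{\rm out}$ and $p_{\rm in}$ be the surviving densities for the boundaries $(a-\eta,b+\eta)$ and $(a+\eta,b-\eta)$. Both $p$ and $\hat p$ lie between them.

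Near its boundaries, $p_{\rm out}$ has a gradient that is bounded uniformly in small $\eta$. Hence $p_{\rm out}\lesssim\eta$ on and outside the inner boundaries. Between the inner boundaries, $p_{\rm out}-p_{\rm in}$ is a bounded solution of the heat equation with zero initial values. The maximum principle gives

$$|\hat p-p|\lesssim\eta. \tag{B.1}$$

In particular, the surviving mass within distance $\eta$ of $a$ or $b$ is $O(\eta^2)$. Every atom of $\hat F^\pm$ is therefore $O(\eta^2)$.

### B.2. First passage densities

For $0\le y\le\sqrt h$, let

$$q(t,y)=\hat p(t,\hat a(t)+y)-p(t,a(t)+y).$$

Then $q(t,0)=0$, and $|q|\lesssim\eta$ by (B.1). Inside each stage,

$$q_t-\tfrac12q_{yy}-\hat a'q_y=(\delta^-)'\,p_x(t,a+y)=O(\eta/h).$$

Suppose that $\hat a$ is continuous on $[t^\circ-\rho^2,t^\circ]$, where $\rho\le\sqrt h$. On the rectangle $[t^\circ-\rho^2,t^\circ]\times[0,\rho]$, compare $\pm q$ with the barrier

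$$C\eta\Big[\frac{t^\circ-t}{\rho^2}+\frac{4y}\rho-\frac{3y^2}{\rho^2}\Big].$$

Applying the operator above to the barrier gives at least $C\eta(2-4|\hat a'|\rho)/\rho^2$. This is at least $C\eta/h$ for small $h$, because $\hat a'$ is bounded. The barrier is nonnegative at $y=0$ and at least $C\eta$ on the rest of the parabolic boundary. For a large fixed $C$, the maximum principle gives $|q(t^\circ,y)|\le4C\eta y/\rho$. By (2),

$$|\hat f^-(t^\circ)-f^-(t^\circ)|\lesssim\eta/\rho.$$

The same bound holds at the upper boundary.

If the boundaries are continuous, take $\rho=\sqrt h$. When $t^\circ<h$, cut the rectangle off at $t=0$, where $q=0$. This proves (b).

In general, for $t^\circ\in(t_{i-1},t_i)$, take $\rho^2=(t^\circ-t_{i-1})/2$. Integrating over the stage and including the atoms, we obtain

$$|d\Delta|(I)\lesssim\eta\sqrt h\quad\text{for every interval }I\subset[0,T]\text{ of length at most }h. \tag{B.2}$$

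Summing over the stages proves (a).

### B.3. Distribution functions

Fix $t^\circ\in(0,T]$. Choose a smooth function $g$ with values in $[0,1]$, equal to $1$ for $t\le t^\circ-h$ and to $0$ for $t\ge t^\circ$, with $|g^{(j)}|\lesssim h^{-j}$ for $j\le3$. By (B.2) and symmetry, it suffices to prove

$$\Big|\int g\,d\Delta^-\Big|\lesssim\eta\sqrt h.$$

Let $v$ solve $v_t+\frac12v_{xx}=0$ between the target's boundaries, with $v=g$ on $a$, $v=0$ on $b$, and $v=0$ for $t\ge t^\circ$. Then $v$ is smooth and $0\le v\le1$. Optional sampling gives $v(0,0)=\int g\,dF^-$.

For $t\le t^\circ$, put $D=D(t)=t^\circ-t+h$. On $[t,t+D/4]$ we have $|g^{(j)}|\lesssim D^{-j}$, because $g$ is constant there unless $D\le8h/3$.

We use the local Schauder estimates (Ladyzhenskaya et al., 1968, Chapter IV, §10) in the following form. Suppose a solution is $O(1)$ in a parabolic cylinder of radius $\rho\lesssim1$, which is interior or meets a fixed smooth boundary. Suppose also that its boundary data have $j$-th time derivatives $O(\rho^{-2j})$ for $j\le3$. Then its $j$-th space derivatives are $O(\rho^{-j})$ for $j\le4$ in the cylinder of half the radius. Taking $\rho\asymp\sqrt D$ gives

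$$|\partial_x^jv|\lesssim D^{-j/2},\qquad j\le4.$$

Write $w^-(t)=v_x(t,a(t))$ and $w^+(t)=v_x(t,b(t))$. Then

$$|w^\pm|\lesssim D^{-1/2},\qquad|(w^\pm)'|\lesssim D^{-3/2}. \tag{B.3}$$

Extend $v$ beyond each boundary by its second-order Taylor polynomial in $x$. The extension is $C^{1,2}$, and it satisfies $|v_t|+|v_{xx}|\lesssim1/D$ within distance $\eta$ of the boundaries.

Before time $\hat\tau$, the process stays within distance $\eta$ of $[a,b]$. By §B.1, the surviving mass outside $[a,b]$ is $O(\eta^2)$. Itô's formula and optional sampling therefore give

$$\mathbb E\,v\big(\hat\tau\wedge T,W(\hat\tau\wedge T)\big)=\int g\,dF^-+O\big(\eta^2\log(1/h)\big).$$

We now expand the left side about the target's boundaries. At a lower exit before $t^\circ$,

$$v(\hat\tau,W(\hat\tau))=g(\hat\tau)+w^-(\hat\tau)\big(W(\hat\tau)-a(\hat\tau)\big)+O\big(\eta^2/D(\hat\tau)\big).$$

The displacement $W(\hat\tau)-a(\hat\tau)$ is at most $\eta$ in absolute value. It equals $\delta^-(\hat\tau)$ except at atoms, and the atoms are part of $|d\Delta|$. At an upper exit, the same expansion holds with $w^+$ and $b$ and without the term $g$. Writing $d\hat F^\pm=f^\pm dt+d\Delta^\pm$, we obtain

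$$\int g\,d\Delta^-=-\sum_\pm\int_0^{t^\circ}w^\pm f^\pm\delta^\pm\,dt+O\Big(\eta^2\log\frac1h+\eta\int_0^{t^\circ}D^{-1/2}\,|d\Delta|\Big).$$

By (B.2),

$$\int_0^{t^\circ}D^{-1/2}\,|d\Delta|\lesssim\eta\sqrt h\sum_{j=1}^{n+1}(jh)^{-1/2}\lesssim\eta h^{-1/2}.$$

Since $\eta\lesssim h$, the remainder is $O(\eta\sqrt h)$.

By (B.3), the supremum and the total variation of $w^\pm f^\pm$ on $[0,t^\circ]$ are both $O(h^{-1/2})$. Integrating the main terms by parts and using $|\int_0^t\delta^\pm|\le\eta h$ shows that they are also $O(\eta\sqrt h)$. This proves (c). ∎
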